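# Spatial Congruence with Landmarks: In NP with Three Polygons, Σ₄ᵖ-Hard with Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebra MC-4 compares two plane regions by asking whether one can be moved into the other. Cristani proved that its consistency problem is NP-complete, and that it is polynomial on the subalgebra $M_{99}$, which contains the basic relations. We ask how many known shapes, or *landmarks*, a network can mention before these bounds are lost. Regions are bounded and regular closed, landmarks are rational polygons, and neither need be connected.

With at most three landmarks, both bounds survive. In contrast, we construct four fixed polygons over which consistency is $\Sigma_4^p$-hard, even if every constrained pair carries a basic relation. With any number of landmarks the problem is in PSPACE. It is $\Sigma_4^p$-complete when only translations are allowed. Under roto-translations it is $\Sigma_4^p$-complete for the networks over our four polygons that confine every variable between two specified ones.

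## 1. Introduction

Cristani (1999) introduced MC-4 for qualitative reasoning about shape. Its four basic relations say that two regions are congruent (CG), that one is congruent to a proper part of the other (CGPP and CGPP⁻¹), or that neither fits into the other (CNO). His motivating application is the relocation of a factory. In that application some shapes are already known, whereas every vertex of an MC-4 network is an unknown.

**Example 1**

A planner has the footprints of some engines and the floor plans of some halls. The footprints of the production cells are still to be designed. Each cell must be able to host certain engines or smaller cells, one at a time, and must fit into certain halls. Some cells must also be unable to host certain others. These requirements form an MC-4 network in which the engines and halls are constants. □

Such constants are called *landmarks*. For the Region Connection Calculus, consistency with polygonal landmarks stays in NP. We show that congruence behaves differently, and we find the number of landmarks at which it changes. For bounded, possibly disconnected regions and polygonal landmarks, we prove the following.

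1. With any number of landmarks, consistency is in PSPACE. It is in $\Sigma_4^p$ if regions may only be translated (Theorem 1).
2. With at most three landmarks, given as part of the input, consistency is NP-complete, and it is polynomial on $M_{99}$ (Theorem 2).
3. There are four fixed landmarks over which consistency is $\Sigma_4^p$-hard, even if every pair of vertices is unconstrained or constrained by CGPP or CNO (Theorem 3).

So Cristani's bounds for MC-4 and $M_{99}$ extend to three landmarks and, unless the polynomial hierarchy collapses, no further.

Section 2 reviews earlier work, and Section 3 gives the definitions and the general upper bound. Sections 4 and 5 treat three and four landmarks. Section 6 lists what remains open.

## 2. Previous Work

MC-4 has the same composition table as the algebra of partially ordered time. Cristani (1999) found its three maximal tractable subalgebras, crediting Anger, Mitra and Rodriguez with priority for the subalgebras themselves. Broxvall and Jonsson (2003) extended the classification to disjunctions. Kompatscher and Van Pham (2017) extended it to all relations definable in the random partial order. The Horn description of $M_{99}$ used below comes from this line of work.

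Landmarks were introduced into qualitative constraint satisfaction by Liu, Wang, Li and Liu (2011). Li, Liu and Wang (2013) showed that consistency remains in NP for five standard calculi, including RCC-5 and RCC-8 with polygonal landmarks. We know of no corresponding study of congruence.

Three comparisons place our results.

- In the random partial order, constants merely prescribe the relations among some vertices, so $M_{99}$ remains polynomial. Theorem 3 therefore separates the spatial reading of the algebra from the temporal one.
- Testing whether one polygon fits into another is polynomial (Chazelle, 1983), while packing many polygons is $\exists\mathbb R$-complete (Abrahamsen, Miltzow, & Seiferth, 2020). Our hardness does not come from packing, since MC-4 cannot require disjointness.
- Infinite-domain constraint problems complete for higher levels of the polynomial hierarchy have been built by logical constructions (Guzmán Pro & Rydval, 2026). Ours is an existing spatial calculus with four constants.

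The arithmetic in our reduction is classical. Integer sets described succinctly by sums and unions go back to Stockmeyer and Meyer (1973). Asking for a run of consecutive integers in such a set, to gain a further quantifier, is an idea of Wagner (1986).

## 3. The Algebra MC-4 with Landmarks

A *region* is a nonempty bounded subset of $\mathbb R^2$ that equals the closure of its interior. A *polygon* is a region given as a finite union of triangles with rational vertices. A *motion* is a roto-translation. In the *translational variant* it is a translation. Statements hold for both variants unless we distinguish them.

For any sets, write $X\le Y$, and say that $X$ *fits in* $Y$, if $gX\subseteq Y$ for some motion $g$. No compact set is isometric to a proper subset of itself. Hence, for regions, CG, CGPP, CGPP⁻¹ and CNO correspond to the truth values 11, 10, 01 and 00 of the pair $(X\le Y,\ Y\le X)$. We write $X<Y$ for CGPP.

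A *network* labels some pairs of vertices with unions of basic relations. Each landmark vertex $a$ also carries a polygon $P_a$. The network is *consistent* if the other vertices, the *variables*, can be assigned regions that satisfy all labels.

We use three published facts.

- Sentences over $(\mathbb R,+,\cdot,<)$ with polynomials of bounded degree are decidable in polynomial time if the number of variables is bounded. They are decidable in PSPACE if the number of quantifier alternations is bounded (Renegar, 1992; Basu, Pollack, & Roy, 2006).
- The $\exists\forall\exists\forall$ sentences over the reals with linear atoms and rational coefficients are decidable in $\Sigma_4^p$ (Sontag, 1985).
- The truth of Boolean sentences $\exists\alpha\forall\beta\exists\gamma\forall\delta\,\neg\varphi$, with $\varphi$ in 3-CNF, is $\Sigma_4^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

By the first fact, congruent landmarks can be detected and merged in polynomial time. We assume that this has been done.

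A preorder $\sqsubseteq$ on the vertices is *realisable* if there are regions $X_v$, with $X_a=P_a$ for landmarks, such that $X_u\le X_v$ iff $u\sqsubseteq v$. A network is consistent iff some realisable preorder satisfies its labels. By identifying equivalent vertices, we need only study partial orders.

**Lemma 1** *A partial order $\sqsubseteq$ is realisable iff there are sets $L_v$, each a region or empty, nonempty open sets $O_v$, and motions $g_{uv}$ for $u\sqsubset v$, such that:*

*(a) $L_a=P_a$ and $O_a=\operatorname{int}P_a$ for every landmark $a$;*

*(b) $g_{uv}L_u\subseteq L_v$ and $g_{uv}O_u\subseteq O_v$ whenever $u\sqsubset v$;*

*(c) $O_u\not\le L_v$ whenever $u\not\sqsubseteq v$.*

**Proof**

Given a realisation, take $L_v=X_v$ and $O_v=\operatorname{int}X_v$.

For the converse, note that the motions taking a given point into a compact set $L$ form a compact set. So a set that does not fit in $L$ has a finite subset that does not fit. This failure persists if the finite set is slightly perturbed and $L$ is slightly thickened.

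Choose nonempty finite sets $F_u\subseteq O_u$ as follows: whenever $u\not\sqsubseteq v$, the set $F_u$ has two disjoint subsets that do not fit in $L_v$. Perturb all these points independently and uniformly at random, within discs small enough to preserve these properties.

For a chain $\pi$ of the order, let $g_\pi$ be the composition of its motions. A one-vertex chain gives the identity. Let $E_v$ be the finite union of the sets $g_\pi F_w$, over all $w\sqsubseteq v$ and all chains $\pi$ from $w$ to $v$.

If $u\not\sqsubseteq v$, then $E_v$ is independent of $F_u$. Almost surely, no distance between two distinct points of $F_u$ occurs in $E_v$. A motion taking $F_u$ into $L_v\cup E_v$ would then take all but at most one of its points into $L_v$, which is impossible. Fix an outcome for which this holds for all such pairs.

Let $X_v$ be the union of $L_v$ and the closed discs of radius $\rho$ centred at the points of $E_v$. For small $\rho$, we still have $F_u\not\le X_v$ whenever $u\not\sqsubseteq v$. Also, the discs around $F_w$ lie in $O_w$, so by (b) the discs around $E_v$ lie in $O_v$. Thus $X_a=P_a$ for landmarks. Finally, $F_u\subseteq X_u$ and $g_{uv}X_u\subseteq X_v$. □

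**Theorem 1** *Consistency with polygonal landmarks is in PSPACE. In the translational variant it is in $\Sigma_4^p$.*

**Proof**

Guess a preorder that satisfies the labels and makes no two landmarks equivalent. Pass to its quotient. For given motions, the smallest $L_v$ and the largest $O_v$ allowed by (a) and (b) are

$$L_v=\bigcup_{\pi:\,a\to v}g_\pi P_a,\qquad O_v=\bigcap_{\pi:\,v\to b}g_\pi^{-1}(\operatorname{int}P_b),$$

where $a,b$ range over landmarks and an empty intersection is $\mathbb R^2$. These sets satisfy (b). They satisfy (a) iff $L_b\subseteq P_b$ for every landmark $b$.

Polygons and their interiors have quantifier-free linear descriptions computable in polynomial time. Hence "$p\in L_v$" and "$p\notin O_v$" have existential definitions of polynomial size. One bit and one point per vertex describe a chain and the successive images of a point along it.

Lemma 1 now asks for motions such that

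- $\forall p\,(p\in L_b\to p\in P_b)$ for every landmark $b$;
- $\exists p\,(p\in O_v)$ for every $v$;
- $\forall g\,\exists p\,(p\in O_u\wedge gp\notin L_v)$ whenever $u\not\sqsubseteq v$.

This is an $\exists\forall\exists\forall$ sentence of polynomial size and bounded degree. For translations its atoms are linear. □

## 4. Networks with Three Landmarks

The *type* of a vertex $v$ in a preorder is the pair $(\mathrm{Dn}(v),\mathrm{Up}(v))$, consisting of the landmarks $a\sqsubseteq v$ and the landmarks $b\sqsupseteq v$. The type of a region is defined in the same way using $\le$. A type is *realisable* if some region has it.

**Lemma 2** *With at most three landmarks, a preorder is realisable iff the type of every vertex is realisable.*

**Proof**

Necessity is clear. Suppose all types are realisable. The preorder then agrees with $\le$ on the landmarks, and we may assume that it is a partial order. Call $v$ *upper* if $\mathrm{Up}(v)=\emptyset$, *lower* if $\mathrm{Dn}(v)=\emptyset\ne\mathrm{Up}(v)$, and *middle* otherwise. Landmarks are middle.

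As there are at most three landmarks, we can move them so that $P_a\subseteq P_b$ whenever $a\sqsubset b$. In two mutually exclusive cases we choose the positions more carefully.

- If the type $(\{a,a'\},\{b\})$ occurs with $a,a'$ incomparable, take a region $Y$ of this type and arrange that $P_a\cup P_{a'}\subseteq Y\subseteq P_b$.
- If the type $(\{a\},\{b,b'\})$ occurs with $b,b'$ incomparable, take a region $Y$ of this type and arrange that $P_a\subseteq Y\subseteq P_b\cap P_{b'}$.

For middle $v$, put $L_v=\bigcup_{a\in\mathrm{Dn}(v)}P_a$ and $O_v=\bigcap_{b\in\mathrm{Up}(v)}\operatorname{int}P_b$.

For upper $v$, put $O_v=\mathbb R^2$, and let $L_v$ depend only on $\mathrm{Dn}(v)$:

- If this set is $\emptyset$ or $\{a\}$, take $\emptyset$ or $P_a$ respectively.
- If it has two elements, take $L_u$ for a middle $u$ with the same set. If there is no such $u$, take a region whose type has this first component.
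- If it has three elements, take a square in which all the other sets $L_u$ fit.

For lower $v$, put $L_v=\emptyset$ and define $O_v$ dually from $\mathrm{Up}(v)$. For $\{b\}$, take $\operatorname{int}P_b$. For two elements, copy a middle vertex with the same set or, failing that, take the interior of a region with this second component. For three elements, take an open disc that fits in all the other sets $O_u$.

By these choices, the landmarks that fit in $L_v$ are exactly $\mathrm{Dn}(v)$. Those in which $O_v$ fits are exactly $\mathrm{Up}(v)$. We check the conditions of Lemma 1. Condition (a) is clear.

For (b), let $u\sqsubset v$. If both are middle, use the identity. Otherwise $v$ is upper or $u$ is lower. If $v$ is upper, we only need $L_u\le L_v$. This holds because $|\mathrm{Dn}(v)|=3$, or $\mathrm{Dn}(u)=\mathrm{Dn}(v)$, or $|\mathrm{Dn}(u)|\le1$. The case of a lower $u$ is dual.

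For (c), let $u\not\sqsubseteq v$. Then $\mathrm{Up}(u)$ and $\mathrm{Dn}(v)$ are disjoint, so one of them has at most one element. If one is empty, then $O_u=\mathbb R^2$ or $L_v=\emptyset$, and (c) holds. If $\mathrm{Up}(u)=\{b\}$, then $O_u\le L_v$ would give $b\in\mathrm{Dn}(v)$. If $\mathrm{Dn}(v)=\{a\}$, it would give $a\in\mathrm{Up}(u)$. Both contradict disjointness. □

**Lemma 3** *With at most three landmarks, the realisable types are closed under componentwise intersection.*

**Proof**

Let $(D,U)$ be the intersection of the types of two regions $Y,Y'$. If $D\cap U\neq\emptyset$, then $Y$ and $Y'$ are congruent and there is nothing to prove. Otherwise, adding a vertex $z$ of type $(D,U)$ to the landmarks gives a partial order.

Put $L_z=\emptyset$ if $D=\emptyset$, and $L_z=P_a$ if $D=\{a\}$. If $|D|\ge2$, the type of one of $Y,Y'$ has first component exactly $D$, and we let $L_z$ be that region. Dually, let $O_z$ be $\mathbb R^2$, $\operatorname{int}P_b$, or the interior of $Y$ or $Y'$. The landmarks that fit in $L_z$ are then exactly $D$, and those in which $O_z$ fits are exactly $U$.

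One of $D,U$ has at most one element, so in every case $\operatorname{int}L_z\le O_z$. Move $L_z$ so that its interior lies in $O_z$. Any motion taking $P_a$ into $L_z$, or $O_z$ into $P_b$, now satisfies both inclusions in (b). Lemma 1 applies. □

The subalgebra $M_{99}$ consists of all relations except {CGPP, CGPP⁻¹} and {CG, CGPP, CGPP⁻¹}. In terms of truth values, these are exactly the subsets of $\{0,1\}^2$ closed under componentwise conjunction.

**Theorem 2** *With at most three polygonal landmarks, given as part of the input, consistency is NP-complete. It is polynomial for networks on $M_{99}$.*

**Proof**

There are at most 64 types. The realisability of each is decided by the sentence of Theorem 1 for at most four vertices. That sentence has a bounded number of variables, so this takes polynomial time. Lemma 2 now gives membership in NP.

Hardness holds without landmarks (Cristani, 1999). In that case Lemma 2 shows that the two variants have the same consistent networks.

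For $M_{99}$, introduce a Boolean variable for each statement $u\sqsubseteq v$. Impose reflexivity, transitivity, the labels, and the realisability of each vertex's type. Each condition involves at most six Boolean variables and is closed under conjunction, the last by Lemma 3. Each is therefore a conjunction of boundedly many Horn clauses. Horn satisfiability is polynomial. □

## 5. Networks with Four Landmarks

Fix a sentence $\Psi=\exists\alpha\forall\beta\exists\gamma\forall\delta\,\neg\varphi$ with $n\ge1$ variables in each block. Our network will express the following: the shapes can be designed ($\exists$) so that every placement of a test shape ($\forall$) has a point ($\exists$) outside all of exponentially many triangles ($\forall$).

We first do the arithmetic with coloured point sets. We then simulate these sets with four landmarks.

### 5.1 Systems of Patterns

Put $\ell=2^n$, and read $\alpha,\beta,\gamma$ as integers in $[0,\ell)$.

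**Lemma 4** *One can compute in polynomial time positive integers $r_1,\dots,r_h,\tau$ with the following property. Let $\mathrm{Sum}$ be the set of subset sums of the $r_k$, and let*

$$\mathrm{Start}_\alpha=\{\tau+\ell^2\alpha+\ell\beta:0\le\beta<\ell\}.$$

*Call $\alpha$ good if no $q\in\mathrm{Start}_\alpha$ satisfies $\{q,\dots,q+\ell-1\}\subseteq\mathrm{Sum}$. Then $\Psi$ is true iff some $\alpha$ is good.*

**Proof**

Apply the standard reduction from 3-SAT to Subset Sum to $\varphi$ (Cormen et al., 2009, Section 34.5.5). It produces two numbers for each variable, some slack numbers, and a target $\tau_0$. A subset with sum $\tau_0$ selects exactly one number per variable. The assignments selected in this way are exactly those satisfying $\varphi$.

Multiply all the numbers by $\ell^3$, and put $\tau=\ell^3\tau_0$. For $0\le k<n$, add $\ell^22^k$, $\ell2^k$ and $2^k$ to the numbers that make $\alpha_k$, $\beta_k$ and $\gamma_k$ true, respectively. These additions total less than $\ell^3$. Hence $\tau+\ell^2\alpha+\ell\beta+\gamma\in\mathrm{Sum}$ iff $\exists\delta\,\varphi(\alpha,\beta,\gamma,\delta)$. □

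Let $\varepsilon$ be the largest power of $1/2$ with $\varepsilon(\tau+\ell^3+\sum r_k)\le1$. The *directions* are $e_1=(1,0)$ and $e_2=(0,1)$. We identify a real $x$ with the point $xe_1$.

A *pattern* is a tuple $S=(S_0,\dots,S_9)$ of subsets of the plane. The points of $S_i$ have *colour* $i$. Write $S\preceq S'$ if $S+t\subseteq S'$ componentwise for some vector $t$. The *templates* are the following finitely many patterns:

- all $(I_0e,\dots,I_9e)$, where $e$ is a direction and each $I_i$ is one of $\{0\}$, $\{1\}$, $[0,9]$, $[-9,0]$, $[-9,9]$;
- the *choice template*, whose component 3 is $\{0,e_1\}$ and whose other components are $\{0\}$.

A *system* is a finite set of constraints on pattern variables. They have the forms $S\preceq S'$, $S_i\ne\emptyset$, and $S\preceq D$ for a template $D$.

**Lemma 5** *One can construct in polynomial time a system with distinguished variables $R_1,R_2,Z$ and the following properties.*

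*(i) The constraints $S\preceq S'$ form an acyclic graph with no path from $R_1$ or $R_2$ to $Z$.*

*(ii) In every solution, each of $R_1,R_2$ has exactly one point of colour 1 and one of colour 0. The vector from the first to the second is $(1-\ell\varepsilon)e_1$ in $R_1$, and $-\varepsilon e_2$ in $R_2$. For some $\alpha$, a translate of $Z$ has $Z_0\supseteq\varepsilon\,\mathrm{Start}_\alpha$ and $Z_1\supseteq\varepsilon\,\mathrm{Sum}$.*

*(iii) For every $\alpha$ there is a solution in which $Z$ lies on the horizontal axis, $Z_0=\varepsilon\,\mathrm{Start}_\alpha$ and $Z_1=\varepsilon\,\mathrm{Sum}$. In it, $R_1$ and $R_2$ have two points each. Every pattern is finite, lies in $[-2,2]e$ for a direction $e$, and has a point of nonzero colour.*

**Proof**

We describe three gadgets, together with the intended values that give (iii). Each variable has an intended direction $e$.

To make colour $i$ *single* in $S$, require $S_i\ne\emptyset$ and $S\preceq D$, where $D_i=\{0\}$ and the other components of $D$ are $[-9,9]e$. This forces $|S_i|=1$.

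*Rulers.* An $(i,j)$-ruler, for $i\ne j$, is a variable in which colours $i$ and $j$ are single. Its *value* is the vector from the first point to the second. Its intended pattern has only these two points. Templates can force the value to be $0$ or $e$. The choice template forces the value of a $(2,3)$-ruler into $\{0,e_1\}$, and we use $n$ such rulers for the bits of $\alpha$.

Let $i,j,k$ be distinct colours. Put an $(i,j)$-ruler, a $(j,k)$-ruler and an $(i,k)$-ruler below a new variable in which all three colours are single. This forces their values to satisfy $x+y=z$. Whenever that equation holds, a three-point pattern serves for the new variable.

Taking $x=0$ or $y=0$ copies a value while changing one colour. So we can copy a value to any pair of colours, and impose $x+y=z$ on the values of any rulers with a common direction. In particular, we can add, subtract and halve.

Call an expression $\varepsilon(c+\sum c_k\alpha_k)$ *admissible* if $c$ and the $c_k$ are nonnegative integers and its value never exceeds 1. Halving and binary expansion give a gadget of polynomial size for a horizontal ruler whose value is any difference of admissible expressions. Constant vertical values are obtained in the same way. All intermediate values have length at most 1. This provides $R_1$ and $R_2$ as $(1,0)$-rulers, which we do not use again.

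*Frames.* Given admissible $f_2,\dots,f_5$, we force $S$ to have a horizontal translate with

$$\min S_2=f_2,\quad\max S_3=f_3,\quad\min S_4=f_4,\quad\max S_5=f_5.$$

We then say that $S$ has *frame* $(f_2,f_3,f_4,f_5)$, and we always work with that translate.

Add variables $S^-\preceq S\preceq S^+$. Make colours 2–5 single in $S^-$, and colours 6–9 single in $S^+$. Put rulers below them so that both quadruples of points are translates of $(f_2,\dots,f_5)$. Use four horizontal templates on $S^+$ to require that:

- colours 2 and 4 lie weakly to the right of colours 6 and 8, respectively;
- colours 3 and 5 lie weakly to the left of colours 7 and 9, respectively.

In a solution, translate the patterns so that $S^-\subseteq S\subseteq S^+$ and the first quadruple is $(f_2,\dots,f_5)$. The second quadruple is displaced from it by some real $\theta$. Then $f_2\ge f_2+\theta$ and $f_3\le f_3+\theta$, so $\theta=0$ and $S$ has the frame.

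Conversely, suppose $S$ lies in $[0,1]$, has the frame, and does not use colours 6–9. Let $S^-$ consist of its four extreme points, and obtain $S^+$ by adding the second quadruple to $S$.

*Arcs.* Say that $S$ has *width* $s$ if it has frame $(0,s,0,s)$. Let $S,S'$ have constant widths $s,s'$, and let $r$ be admissible with $r\le s'-s$ for all $\alpha$. An *arc of length $r$* is a new variable $M$ with frame $(r,r+s,0,s')$ and constraints $S\preceq M\preceq S'$.

If $S+t\subseteq M$, colours 2 and 3 force $t=r$. If $M+t\subseteq S'$, colours 4 and 5 force $t=0$. Thus the arc forces $S+r\subseteq S'$. Conversely, if this inclusion holds, obtain $M$ from $S+r$ by adding the point $0$ in colour 4 and the point $s'$ in colour 5.

*Assembly.* Take variables $G_0,\dots,G_h$, $H_0,\dots,H_n$ and $Z$. Give $G_k$ width $\varepsilon(r_1+\dots+r_k)$, give $H_k$ width $\varepsilon\ell(2^k-1)$, and give $Z$ width 1. Add these arcs:

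| From | To | Lengths |
|---|---|---|
| $G_{k-1}$ | $G_k$ | $0$ and $\varepsilon r_k$ |
| $H_{k-1}$ | $H_k$ | $0$ and $\varepsilon\ell2^{k-1}$ |
| $G_h$ | $Z$ | $0$ |
| $H_n$ | $Z$ | $\varepsilon(\tau+\ell^2\alpha)$ |

Make colour 2 single in $G_0$ and $H_0$. Put a $(2,1)$-ruler of value 0 below $G_0$, and a $(2,0)$-ruler of value 0 below $H_0$. The origin then has colour 1 in $G_0$ and colour 0 in $H_0$. Following the arcs proves (ii).

For (iii), give $G_0$ and $H_0$ these points and their frame points. Let each later $G_k$ and $H_k$, and finally $Z$, be the union of its shifted predecessors and its own frame points. A pattern of width $s$ then lies in $[0,s]$, so it has the required frame. Property (i) holds by construction. □

### 5.2 The Four Landmarks

List the templates as $D^{10},\dots,D^m$, including two extra entries called *clips*. The clip of direction $e$ is a second copy of the template whose component 0 is $[-9,9]e$ and whose other components are $\{0\}$. Constraints of a system always refer to the entries that are not clips.

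For $0\le i\le j\le m$, put $D_{ij}=D^j_i$ if $i\le9<j$, and $D_{ij}=\{0\}$ otherwise. Define four shapes:

$$K=[-50,50]^2,\qquad N=[-10,10]^2,\qquad Q=[0,1]^2,\qquad\Delta=\{(x,y):0\le x\le y\le1\}.$$

We call $K$ the *core* and $\Delta$ the *tooth*. Every $d\in D_{ij}$ satisfies $Q+d\subseteq N$ and $Q\subseteq N+d$. Put $V_{ij}=Q$ if $i=0$ and $j$ is a clip, and $V_{ij}=N$ otherwise.

For an integer $\nu$, write $X@\nu$ for $X+(1000\nu,0)$. We think of this as $X$ placed at *site* $\nu$. Let $a_i,b_i,y_i,z_i$, for $0\le i\le m$, be distinct powers of 10, with all the $y_i,z_i$ larger than all the $a_i,b_i$. Our sites are combinations of these numbers with coefficients of absolute value at most 2. Two such sites coincide only if they are formally equal.

The landmarks are

$$
\begin{aligned}
A&=K\ \cup\ \Delta@(y_0+a_0-a_1)\ \cup\bigcup_{i,j,k:\ k\ne j}N@(z_k-a_i-b_j),\\
B'&=A\ \cup\ \bigcup_i Q@y_i,\\
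B&=\bigcup_{i\le j}\Big((A+D_{ij})@(a_i+b_j)\ \cup\ V_{ij}@(y_i+a_i+b_j)\Big),\\
A'&=\text{the closure of }\ B\setminus\bigcup_kQ@z_k .
\end{aligned}
$$

They are polygons, and they do not depend on $\Psi$. Table 1 lists the contents of $B$. For $i=1$, the teeth land at site $y_0+a_0+b_j$, where they are absorbed because $\Delta+D_{1j}\subseteq V_{0j}$.

| Site ($i\le j$) | Contents |
|---|---|
| $a_i+b_j$ | $K+D_{ij}$ |
| $y_i+a_i+b_j$ | $V_{ij}$ |
| $y_0+a_0-a_1+a_i+b_j$, with $i\ne1$ | $\Delta+D_{ij}$ |
| sites involving some $z_k$ | subsets of $[-19,19]^2$, containing $N$ at site $z_k$ itself |

Table 1: The occupied sites of $B$.

Write $c_{ij}=(1000(a_i+b_j),0)$.

**Lemma 6** *The roto-translations taking $A$ into $B$ are exactly the translations by $c_{ij}+d$, with $i\le j$ and $d\in D_{ij}$. Only the identity takes $A$ into $B'$, or $A'$ into $B$.*

**Proof**

Both $A$ and $A'$ contain a core. Its image is connected, so it lies at one site, and only the sites holding cores are large enough. The contents of such a site lie in a horizontal or vertical strip of width 100. A square of side 100 fits in that strip only if it is axis-parallel. So the rotation is by a multiple of a right angle.

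Both $A$ and $A'$ also have material far to the right, at sites involving the $z_k$. A quarter turn would take it out of the strip $|y|\le59$, which contains $B$ and $B'$. A half turn would take it to the left of both. Thus the motion is a translation.

A translation taking $A$ into $B'$ fixes $K$, so it is the identity. The squares $Q@z_k$ lie in the interior of $B$. So $A'$ and $B$ have the same convex hull, and a translation taking $A'$ into $B$ is also the identity.

For $A$ and $B$, the core shows that the vector is $c_{ij}+d$, with $d$ in the convex hull of $D_{ij}$. The only nonconvex case is $D_{ij}=\{0,e_1\}$, with $i=3$. There Table 1 gives $\Delta+d\subseteq\Delta+D_{ij}$, and the lowest point of the tooth forces $d\in D_{ij}$. Conversely, all the listed translations work by the definition of $B$. □

A *key of colour $i$*, for $0\le i\le m$, is a region $A\cup F@y_i$, where $F\subseteq Q$ is a region called its *bit*. A *lock of index $j$* is a region $u$ with $B\setminus(Q@z_j)\subseteq u\subsetneq B$.

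**Lemma 7**

*(i) The motions taking a key of colour $i$ and bit $F$ into a lock of index $j$ are the translations by $c_{ij}+d$, where $i\le j$, $d\in D_{ij}$ and $F+d\subseteq V_{ij}$. The key and the lock are in relation CGPP if $i\le j$, and CNO otherwise.*

*(ii) A region $w$ satisfies $A<w$, $w<B'$ and $w<B$ iff it is congruent to a key.*

*(iii) A region $u$ satisfies $A<u$, $A'<u$ and $u<B$ iff it is congruent to a lock.*

**Proof**

Consider the translation by $c_{ij}+d$, with $d\in D_{ij}$. It has two properties.

1. It takes site $y_k$ to site $y_k+a_i+b_j$. By Table 1, this site is occupied in $B$ only if $k=i$.
2. The image of $A$ covers $Q@z_k$ for each $k\ne j$, and has no material at site $z_j$.

These properties and Lemma 6 give the first assertion of (i). The condition $F+d\subseteq V_{ij}$ is automatic unless $i=0$ and $j$ is a clip, and then $d=0$ satisfies it. So the key fits in the lock iff $i\le j$. A lock never fits in a key, since it contains two disjoint cores and a key does not.

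For (ii), move $w$ into $B'$. By Lemma 6, it contains $A$. So it consists of $A$ and material in at least one square $Q@y_k$. Since $w\le B$, property 1 shows that exactly one square is used.

For (iii), move $u$ into $B$. By Lemma 6, it contains $A'$ and some $A+c_{ij}+d$. By property 2, it contains every $Q@z_k$ with $k\ne j$. So it is a lock of index $j$.

The converses in (ii) and (iii) follow from the definitions and (i). □

### 5.3 The Reduction

Call a network over $A,A',B,B'$ *anchored* if it contains the constraints $A<x$ and $x<B$ for every variable $x$.

**Theorem 3** *Consistency over the four fixed landmarks $A,A',B,B'$ is $\Sigma_4^p$-hard. This holds for anchored networks whose only labels are CGPP and CNO.*

**Proof**

Take variables $w_0,\dots,w_m,C$ with the constraints of Lemma 7(ii), and variables $u_0,\dots,u_m$ with those of Lemma 7(iii). Add

$$w_i<u_i\quad(0\le i\le m),\qquad w_{i+1}\ \mathsf{CNO}\ u_i\quad(0\le i<m),\qquad C<u_0.\tag{1}$$

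For every variable $S$ of the system in Lemma 5, take a variable $X_S$ with $A<X_S<B$. Translate the constraints of the system as follows:

| System | Network |
|---|---|
| $S\preceq S'$ | $X_S<X_{S'}$ |
| $S_i\ne\emptyset$ | $w_i<X_S$ |
| $S\preceq D^j$ | $X_S<u_j$ |

Finally, let $j_k$ be the index of the clip of direction $e_k$, and add

$$C<X_{R_k}<u_{j_k}\quad(k=1,2),\qquad C\ \mathsf{CNO}\ X_Z.\tag{2}$$

By Lemma 4, it suffices to show that this network is consistent iff some $\alpha$ is good.

*From a solution to a good $\alpha$.* Move the regions so that the $w_i$ and $C$ are keys, the $u_j$ are locks, and each $X_S$ lies in $B$. Each of these regions then contains a translate of $A$ and lies in a translate of $B$. By Lemma 6, any motion taking one into another is a translation.

By (1) and Lemma 7(i),

$$\mathrm{colour}(w_0)\le\mathrm{index}(u_0)<\mathrm{colour}(w_1)\le\dots\le\mathrm{index}(u_m).$$

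All these numbers lie between 0 and $m$. So $w_i$ has colour $i$, the lock $u_j$ has index $j$, and $C$ has colour 0.

Define patterns by

$$S_i=\{s:(w+s)@a_i\subseteq X_S\text{ for some key }w\text{ of colour }i\}.$$

They solve the system. Indeed, $w_i<X_S$ gives $S_i\neq\emptyset$, and $X_S+t\subseteq X_{S'}$ gives $S+t\subseteq S'$. By Lemma 7(i), $X_S+t\subseteq u_j$ gives $S+t-(1000b_j,0)\subseteq D^j$. Let $\alpha$ be as in Lemma 5(ii).

Let $F$ be the bit of $C$. A copy of $C$ lies in $X_{R_k}$, at the unique point of colour 0. When $X_{R_k}$ is moved into $u_{j_k}$, its key of colour 1 has displacement $d=0$. The displacement of $C$ is therefore the value of $R_k$. Since $V_{0j_k}=Q$, we get $F+(1-\ell\varepsilon)e_1\subseteq Q$ and $F-\varepsilon e_2\subseteq Q$. Thus

$$F\subseteq W:=[0,\ell\varepsilon]\times[\varepsilon,1].$$

After a translation, $X_Z$ contains $(A+\varepsilon q)@a_0$ for every $q\in\mathrm{Start}_\alpha$. It also contains $(A+\varepsilon\sigma)@a_1$ for every $\sigma\in\mathrm{Sum}$. The teeth of the latter copies form the set $\Delta+\varepsilon\,\mathrm{Sum}$ at site $y_0+a_0$.

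Suppose $q\in\mathrm{Start}_\alpha$ and $\{q,\dots,q+\ell-1\}\subseteq\mathrm{Sum}$. Since $\Delta\supseteq[0,\varepsilon]\times[\varepsilon,1]$, these teeth cover $W+\varepsilon q$. Then $(C+\varepsilon q)@a_0\subseteq X_Z$, contrary to (2). Hence $\alpha$ is good.

*From a good $\alpha$ to a solution.* Take the patterns of Lemma 5(iii), and let $u_j$ be the closure of $B\setminus(Q@z_j)$. Choose the keys as follows.

- $C$ has colour 0 and bit $W$.
- $w_0$ has colour 0, and its bit is a square $F_0\subseteq W$ of area less than $\varepsilon^2/(2\ell)$.
- For $i\ge1$, the key $w_i$ has colour $i$ and bit $[0,1/2]^2$.

These regions satisfy (1) and their constraints with the landmarks.

Choose numbers $\rho_S\in(1/2,1)$ that strictly increase along the constraints $S\preceq S'$. For $i\ge1$, let $w_i^S$ be the key of colour $i$ with bit $[0,\rho_S]^2$. Let $w_0^S=C$ if $S$ is $R_1$ or $R_2$ or is reachable from one of them, and let $w_0^S=w_0$ otherwise. By Lemma 5(i), $w_0^Z=w_0$. Put

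$$X_S=\bigcup_{i}\ \bigcup_{s\in S_i}(w_i^S+s)@a_i .$$

The keys only grow along $\preceq$, so each constraint $S\preceq S'$ gives $X_S\le X_{S'}$. By Lemma 7(i), each constraint $S\preceq D^j$ gives $X_S\le u_j$. The same lemma gives $X_{R_k}\le u_{j_k}$, because $W$ shifted by the value of $R_k$ lies in $Q$.

These fits are proper. Since $S$ has a point of nonzero colour, a small increase of $\rho_S$ strictly enlarges $X_S$, and the enlarged region still fits.

Each required key fits properly in $X_S$. For nonzero colours this is because $\rho_S>1/2$. For colour 0 it is because $X_S$ has another core. Every pattern lies in a template with all components $[-9,9]e$, so $A<X_S<B$.

It remains to check $C\ \mathsf{CNO}\ X_Z$. The region $X_Z$ contains disjoint cores, so it does not fit in $C$.

Suppose that $gC\subseteq X_Z$. Let $j$ index the template with all components $[-9,9]e_1$. Then $X_Z@b_j\subseteq u_j$. By Lemma 7(i), $gC=(C+t)@a_0$ for some real $t\in[-9,9]$.

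The tooth of $gC$ is at site $y_0+2a_0-a_1$. There $X_Z$ holds exactly $\Delta+\varepsilon\,\mathrm{Start}_\alpha$. The lowest point of the tooth forces $t=\varepsilon q$ for some $q\in\mathrm{Start}_\alpha$.

The bit of $gC$ is at site $y_0+a_0$. Comparing with the contents of $X_Z$ there gives

$$W+\varepsilon q\ \subseteq\ (\Delta+\varepsilon\,\mathrm{Sum})\ \cup\ (F_0+\varepsilon\,\mathrm{Start}_\alpha).$$

Since $\alpha$ is good, some integer $p$ with $q\le p<q+\ell$ is not in $\mathrm{Sum}$. The triangle

$$\{(x,y):p\varepsilon<x<(p+1)\varepsilon,\ \ \varepsilon<y<x-(p-1)\varepsilon\}$$

lies in $W+\varepsilon q$. It meets no tooth $\Delta+\varepsilon\sigma$ with $\sigma\le p-1$ or $\sigma\ge p+1$. Its area is $\varepsilon^2/2$, which exceeds the total area of the $\ell$ copies of $F_0$. This contradiction completes the proof. □

**Theorem 4** *In the translational variant, consistency with polygonal landmarks is $\Sigma_4^p$-complete. Under roto-translations, consistency of anchored networks over $A,A',B,B'$ is $\Sigma_4^p$-complete.*

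**Proof**

The first claim follows from Theorems 1 and 3. For the second, it suffices to show that the two variants agree on anchored networks.

Take a solution in either variant, and move every variable into $B$. Each variable or landmark is then $A'$ or contains a translate of $A$, and each lies in $B$ or $B'$. Moreover, $A'$ contains disjoint cores, so it does not fit in $B'$. By Lemma 6, every roto-translation taking one of these regions into another is a translation. So the same regions form a solution in the other variant. □

## 6. Conclusions

Three landmarks leave MC-4 in NP and $M_{99}$ in P. Four suitably chosen landmarks make even networks of basic relations $\Sigma_4^p$-hard. The usual method of guessing a complete scenario and checking it is then of little help. Over $A,A',B,B'$, the check itself is not in $\Sigma_3^p$ unless $\Sigma_4^p=\Sigma_3^p$.

Three questions remain open here.

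- For unrestricted networks under roto-translations, we place the problem only between $\Sigma_4^p$ and PSPACE.
- Our proofs use disconnected regions, and the four landmarks, though fixed, have very many pieces. We make no claim about connected or convex regions.
- With at most three landmarks, we have not classified the subalgebras outside $M_{99}$.
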